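# Robust LLM Alignment under Population Shift: Minimax Rates for Every Annotation Design and Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust variants of direct preference optimization (DPO) aim to keep a language model aligned when its users differ from its annotators. Their guarantees concern the minimizer of a robust loss on comparisons, and leave open whether the learned policy serves the shifted users. We determine the minimax regret for that goal. Suppose $n$ annotators supply $k_1\ge\dots\ge k_n$ comparisons, there are $2^d$ policies, and the deployment population lies in an $f$-divergence ball around the annotator population. For every such design and every $f$, the minimax regret is, up to powers of $\log n$,

$$\max_{1\le j\le n+1}\frac{\mathcal E(j/d)}{\sqrt{k_j+1}},\qquad k_{n+1}=0,$$

where $\mathcal E$ is an explicit function giving the rate for fully observed annotators. Hence every method that learns from i.i.d. comparisons, including Wasserstein DPO and KL DPO, has constant regret. With workloads $k_j=\lfloor n/j\rfloor$, by contrast, $N$ binary labels are nearly as useful as the complete preferences of $N$ people. For KL balls we find the rate up to constant factors.

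## 1 Introduction

Language models are aligned on comparisons made by one population and then deployed to another. Reinforcement learning from human feedback (RLHF) and DPO (Rafailov et al., 2023) fit a single preference model to the pooled comparisons. The resulting policy can perform badly if a small group of annotators becomes a large group of users.

Xu et al. (2025) proposed to address this with distributionally robust optimization. Their algorithms, WDPO and KLDPO, minimize the largest DPO loss over a Wasserstein or KL ball of comparison distributions. They give an $O(n^{-1/4})$ bound for estimating the minimizer and report gains under preference shift.

The shift that motivates these methods reweights people, while the methods reweight or perturb individual comparisons. The difference matters. A 60% vote for a response may mean that everyone mildly likes it, or that a majority loves it and a minority objects. Only the first response is safe under a change of population. To tell them apart one must link comparisons made by the same person. This leads to the following question.

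> *Which preference datasets allow one to learn a policy that is near-optimal against shifts in the user population, and how many labels does this take?*

A dataset needs breadth to find rare types of users, and depth to separate disagreement from noise. Real datasets have very uneven workloads, so the answer should cover any combination of the two. Our contributions are as follows.

1. **A minimax law.** Theorem 1 gives upper and lower bounds that match up to logarithms for every workload profile, every $f$-divergence ball and every size of policy class. It needs no group labels and no regularity of the population. For $\chi^2$ balls, the effective sample size of a dataset is $\min_j (j+d)(k_j+1)$.
2. **An optimal design.** I.i.d. comparisons leave constant regret at every sample size. Zipf workloads are near-optimal for all divergences at once, even against adaptive data collection. For $\chi^2$ balls they reach regret $\varepsilon$ with $\tilde\Theta(d\varepsilon^{-2})$ labels, while equal workloads need $\tilde\Theta(d\varepsilon^{-4})$.
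3. **The sharp rate for KL balls.** At radius $\rho$, regret $\varepsilon$ requires, and is attained with, $d\,e^{\Theta(\rho/\varepsilon)}$ annotators who each give $\Theta(\rho/\varepsilon)$ comparisons (Theorem 2).

## 2 Related Work

**Robust RLHF and DPO:** Besides Xu et al. (2025), Mandal et al. (2025) study total variation balls, and Sahu and Wells (2025) report faster rates for minimizers of robust losses. These works place the uncertainty set on individual samples. Ramesh et al. (2024) protect given groups, and Chakraborty et al. (2024) fit a finite mixture of rewards.

**Heterogeneous Preferences:** It is known that anonymous comparisons do not identify the average reward (Siththaranjan et al., 2024; Shirali et al., 2025; Gölz et al., 2025). Corollary 1 is a counterpart for robust objectives. It holds even for win rates, whose average is identified. Shirali et al. use pairs of labels from one person. Aiyer and Shao (2026) study repeated comparisons for ranking, and Brodkey et al. (2026) give groupwise distortion guarantees.

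**Distributionally Robust Learning:** For fully observed losses, Duchi and Namkoong (2021) and Aigner-Horev et al. (2026) obtain rates for Cressie–Read balls. Li (2026) studies the estimation of one worst-case expectation under general divergences, and raises the extension to decision problems. Full observation corresponds to the single term $j=n+1$ of our rate.

**Nested Estimation:** Our estimator uses the telescoping idea of multilevel Monte Carlo (Giles, 2008). Giles and Haji-Ali (2019) already estimate one conditional value-at-risk (CVaR) of a conditional mean at cost $O(\varepsilon^{-2})$ under regularity conditions. Wang et al. (2022) show that unequal sampling helps for quantiles and trimmed means. Tian et al. (2017) and Vinayak et al. (2019) learn populations of coin biases from equally many trials per coin. Closest in spirit, Lee and Kennedy (2026) obtain profile-dependent rates for a smooth mixing density at a point. Our lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2016), and our use of complex analysis follows an idea of Polyanskiy et al. (2017).

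## 3 Preliminaries

**Notations:** We write $\sigma$ for the logistic function, $\delta_x$ for a point mass, and $x_+,x_-\ge0$ for positive and negative parts. Total variation distance is $\mathrm{TV}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a signed measure $\mathsf S$, $\|\mathsf S\|$ is the mass of $|\mathsf S|$. The letter $C$ denotes absolute constants.

**Uncertainty Sets:** Fix $\rho>0$ and a convex lower semicontinuous $f:[0,\infty)\to[0,\infty]$ that is finite near $1$ and has $f(1)=0$. Define

$$\mathcal P(\rho;\mu)=\Big\{\nu\ll\mu:\int f(d\nu/d\mu)\,d\mu\le\rho\Big\},\qquad R(X)=\sup_{\nu\in\mathcal P(\rho;\mu)}\mathbb E_\nu X .$$

Conditioning $d\nu/d\mu$ on $X$ preserves feasibility, by Jensen's inequality. So $R(X)$ depends only on the law $P$ of $X$, and we also write $R(P)$.

**The Oracle Rate:** Let $g(p)=R(\mathrm{Bernoulli}(p))$. This is the largest share that a group of share $p$ can have after the shift. Put

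$$\mathcal E(x)=\sup_{0<p\le1}\frac{g(p)}{\sqrt{1+px}}.$$

This function is nonincreasing, and

$$\mathcal E(x)\ge(1+x)^{-1/2},\qquad \mathcal E(x/t)\le\sqrt t\,\mathcal E(x)\quad(t\ge1).\tag{1}$$

For $\chi^2$ balls and for bounded likelihood ratios, $g(p)=O(\sqrt p)$, so $\mathcal E(x)\asymp(1+x)^{-1/2}$. For Cressie–Read balls of order $r\in(1,2)$, put $r_*=r/(r-1)$. Then $g(p)\asymp p^{1/r_*}$, so $\mathcal E(x)\asymp(1+x)^{-1/r_*}$.

## 4 Alignment under Population Shift

**Sampling Procedure:** A *workload profile* is a fixed sequence $\mathbf k=(k_1\ge\dots\ge k_n\ge1)$, with $k_j=0$ for $j>n$. Annotators $u_1,\dots,u_n$ are drawn i.i.d. from an unknown population $\mu$. Annotator $i$ supplies $k_i$ comparisons $(s,a^1,a^2,y)$, which are i.i.d. given $u_i$. Here $s$ is a prompt, $a^1,a^2$ are independent draws from $\pi_{\rm ref}(\cdot|s)$, and $y=1$ if $a^1$ is preferred and $y=0$ otherwise. The learner knows which comparisons share an annotator.

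Let $V_u(\pi)$ be the advantage of policy $\pi$ over $\pi_{\rm ref}$ for user $u$.

**Definition 1 (Robust value and regret).** For $\beta\ge0$, let

$$J_\mu(\pi)=\inf_{\nu\in\mathcal P(\rho;\mu)}\mathbb E_{u\sim\nu}V_u(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

The KL term is averaged over a known prompt distribution and is assumed finite. The minimax regret of a policy class $\Pi$ is

$$\mathfrak R(\mathbf k)=\inf_{\hat\pi}\sup_\mu\ \mathbb E\Big[\sup_{\pi\in\Pi}J_\mu(\pi)-J_\mu(\hat\pi)\Big],$$

where $\hat\pi$ ranges over randomized learners with values in $\Pi$.

## 5 Theoretical Analysis

We work under either of two assumptions. The first allows arbitrary preferences.

**Assumption 1 (Win rates).** Each user has their own prompt distribution and their own preference probabilities, with $P_u(a\succ a'|s)+P_u(a'\succ a|s)=1$. The advantage is

$$V_u(\pi)=\mathbb E_{s\sim u,\,a\sim\pi,\,a'\sim\pi_{\rm ref}}P_u(a\succ a'|s)-\tfrac12 .$$

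For an integer $d\ge1$, we have $|\Pi|\le2^d$, and $\pi\le K\pi_{\rm ref}$ for all $\pi\in\Pi$.

**Assumption 2 (Linear Bradley–Terry rewards).** Prompts follow a common known law. Known features $\psi(s,a)\in\mathbb R^d$ have norm at most $1$, and $\bar\psi=\psi(s,a^1)-\psi(s,a^2)$ satisfies $\mathbb E\bar\psi\bar\psi^\top\succeq\lambda I$ with $\lambda>0$. A user is a vector $\omega$ with $\|\omega\|\le B$, and $\mathbb P(y=1|\bar\psi,\omega)=\sigma(\omega^\top\bar\psi)$. The advantage is

$$V_\omega(\pi)=\omega^\top v(\pi),\qquad v(\pi)=\mathbb E_\pi\psi-\mathbb E_{\pi_{\rm ref}}\psi .$$

The class $\Pi$ is arbitrary. We put $K=\max\{2B,\,14/(\lambda\sigma'(2B))\}$.

**Remark 1.** Assumption 2 is the version of the setting of Xu et al. (2025) with one reward per user. It requires coverage only under the nominal distribution.

### 5.1 Minimax Regret for General Divergences

Let $L=\log(en)$, and define

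$$\Gamma_j=\frac{\mathcal E(j/d)}{\sqrt{k_j+1}},\qquad \Gamma=\max_{j\le n+1}\Gamma_j,\qquad \underline\Gamma=\max_{j\le n+1}\frac{\Gamma_j}{\min\{k_j+1,L\}^{3/2}}\ \ge\ \frac{\Gamma}{L^{3/2}} .$$

**Theorem 1 (Minimax law).** There is $c>0$, depending only on $(f,\rho)$, such that the following hold for every profile $\mathbf k$ and every $\beta\ge0$.

- **(a)** Under either assumption, Algorithm 1 has expected regret at most $CKL^3\,\Gamma$.
- **(b)** For every $d$, there is an instance of Assumption 1 with $K=2$ on which $\mathfrak R(\mathbf k)\ge c\,\underline\Gamma$.
- **(c)** There is an instance of Assumption 2 with $d=B=1$ and $\lambda=1/2$ on which $\mathfrak R(\mathbf k)\ge c\min\{\underline\Gamma,\underline\Gamma^2/\beta\}$. This holds for every $\Pi$ that contains the log-linear policies $\pi_\theta\propto e^{\theta\psi}$ with $|\theta|\le1$.

The lower bound given by index $j$ remains valid if $u_1,\dots,u_{j-1}$ are revealed to the learner.

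*Proof sketch.* For (a), we estimate the population coarsely from many annotators, and correct the estimate using fewer and busier ones. The correction computed from about $j$ annotators has size about $(k_j+1)^{-1/2}$. We make all corrections nonnegative, so that only users in the relevant tail contribute to their variance. This gives the factor $\mathcal E(j/d)$. See Appendix B.

For (b) and (c), we build populations whose users differ on the scale $(k_j+1)^{-1/2}$. Their low moments agree, which hides the difference from annotators $j,\dots,n$. They are close in Hellinger distance, which hides it from the others. One construction separates their robust values for every $f$. See Appendix C. ∎

**Corollary 1 (I.i.d. comparisons do not suffice).** If every $k_j\le k$, then $\underline\Gamma\ge(k+1)^{-2}/\sqrt2$ for all $n$. In particular, for fixed $f,\rho,\beta$, every learner that uses i.i.d. comparisons has worst-case regret bounded away from zero at all sample sizes. This includes WDPO and KLDPO with any choice of radius.

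*Proof.* Take $j=1$ and use (1). I.i.d. comparisons are the case $k=1$. ∎

**Corollary 2 (Zipf workloads are near-optimal for every divergence).** The profile $k_j=\lfloor n/j\rfloor$ uses $N\le nL$ labels and attains regret at most

$$CKL^{7/2}\,\mathcal E\big((N+1)/d\big).$$

On the instance of Theorem 1(b), every procedure that consults at most $N$ i.i.d. annotators has worst-case regret at least $c\,\mathcal E((N+1)/d)$, even with unlimited adaptive questions.

*Proof.* Since $k_j+1\ge(n+1)/j$, (1) gives $\Gamma=\mathcal E((n+1)/d)\le\sqrt L\,\mathcal E((N+1)/d)$. For the lower bound, take any profile with $N$ annotators and $j=N+1$, so that all of them are revealed. ∎

**Remark 2.** For $\chi^2$ balls and bounded likelihood ratios,

$$\Gamma\asymp\sqrt{d/N_{\rm eff}},\qquad N_{\rm eff}=\min_{j\le n+1}(j+d)(k_j+1).$$

Regret $\varepsilon$ therefore forces $k_j+1\gtrsim d/((j+d)\varepsilon^2)$ for every $j$, up to logarithms. For these sets a Zipf-shaped tail of busy annotators is necessary as well as sufficient.

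### 5.2 Minimax Regret for KL Balls

For KL balls $\mathcal E$ decays only logarithmically, so the logarithms in Theorem 1 hide the rate. Define

$$h=\min_{j\le n+1}\big\{k_j+\log(e+j/d)\big\}.$$

**Theorem 2 (Sharp KL rate).** Let $f(t)=t\log t-t+1$ and $\rho\ge\rho_0>0$. Put $\Gamma_{\rm KL}=\min\{1,\rho/h\}$. Under either assumption,

$$\mathfrak R(\mathbf k)\le C'\,\Gamma_{\rm KL}.$$

Here $C'$ depends on $(\rho_0,K)$ under Assumption 1, and on $\rho_0$, $B$ and the law of $\bar\psi$ under Assumption 2. Conversely, Theorem 1(b) and (c) hold with $\Gamma_{\rm KL}$ in place of $\underline\Gamma$, and with $c$ depending only on $\rho_0$.

*Proof sketch.* The data determine $\Theta(h)$ moments of the population to accuracy $e^{-\Theta(h)}$. By analytic continuation, these determine the KL dual objective at all temperatures above order $1/h$. Conversely, a hostile group of share $e^{-\Theta(h)}$ can be hidden from the data, and the shift can raise its share to order $\rho/h$. See Appendix D. ∎

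The two theorems give the following label counts for small regret $\varepsilon$. The first two rows omit logarithms of $d/\varepsilon$.

| Uncertainty set | I.i.d. comparisons | Best equal workloads | Best workloads |
|---|---|---|---|
| $\chi^2$, bounded likelihood ratio | impossible | $d\,\varepsilon^{-4}$ | $d\,\varepsilon^{-2}$ |
| Cressie–Read, $1<r<2$ | impossible | $d\,\varepsilon^{-2-r_*}$ | $d\,\varepsilon^{-r_*}$ |
| KL | impossible | $d\,e^{\Theta(\rho/\varepsilon)}$ | $d\,e^{\Theta(\rho/\varepsilon)}$ |

**Remark 3.** The last row does not contradict the polynomial bound stated by Xu et al. (2025). That bound has a different target, and it keeps the dual temperature bounded away from zero.

## 6 A Multilevel Algorithm

For $\alpha\in(0,1]$, the CVaR of a loss $X$ is

$$\mathsf C_\alpha(X)=\min_t\{t+\mathbb E(X-t)_+/\alpha\}.$$

It equals the mean of the top $\alpha$-fraction of $X$ (Rockafellar and Uryasev, 2002). Lemma 1 gives a set $\mathcal M$ of probability measures on $(0,1]$ such that $R=\sup_{\mathfrak m\in\mathcal M}\int\mathsf C_\alpha\,d\mathfrak m(\alpha)$. Lemma 2 gives an estimate $\hat V^{(k)}(\pi)$ of one annotator's advantage from their first $k$ comparisons.

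Under Assumption 1, let $\Pi_0=\Pi$. Under Assumption 2, let $\Pi_0\subseteq\Pi$ index a $1/n$-net of $\{v(\pi)\}$ of size at most $(1+4n)^d$. Set

$$T=\lfloor\log_2n\rfloor+1,\qquad w_\ell=2K\sqrt{L/(k_{2^\ell}+1)}\quad(0\le\ell\le T).$$

Note that $k_{2^T}=0$. Let $\mathcal T$ be the coarsest uniform grid on $[-2Tw_T,2Tw_T]$ of mesh at most $K/n$, endpoints included. Put $\Lambda=\log(2nT|\mathcal T||\Pi_0|)$, so that $1<\Lambda\le CdL$.

**Algorithm 1.** Carry out steps 1–3 for each $\pi\in\Pi_0$.

1. Set $Y_i^T=-w_T$ for all $i$. For $\ell=T-1,\dots,0$ and $i\le2^\ell$, let $Y_i^\ell$ be the projection of $-\hat V_i^{(k_{2^\ell})}(\pi)-w_\ell$ onto $[Y_i^{\ell+1},\,Y_i^{\ell+1}+2w_{\ell+1}]$.
2. For $\alpha\in(0,1]$, let $\ell_\alpha$ be the least $\ell<T$ with $\alpha2^\ell\ge\Lambda$, or $T$ if there is none. Set $\hat{\mathsf C}_\alpha=\min_{t\in\mathcal T}\hat F_\alpha(t)$, where
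$$\hat F_\alpha(t)=t+\frac1\alpha\Big[(-w_T-t)_++\sum_{\ell=\ell_\alpha}^{T-1}2^{-\ell}\sum_{i\le2^\ell}\big((Y_i^\ell-t)_+-(Y_i^{\ell+1}-t)_+\big)\Big].$$
3. Let $\hat R(\pi)$ be $\sup_{\mathfrak m\in\mathcal M}\int\hat{\mathsf C}_\alpha\,d\mathfrak m(\alpha)$, clipped to $[-K,K]$.
4. Extend $\hat R$ to $\Pi$ through the nearest net point. Output a maximizer of $-\hat R(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$, up to an arbitrarily small error.

Only steps 1 and 2 use the data, and they do not depend on $f$ or $\rho$.

## 7 Conclusions

Robustness to population shift depends on how labels are divided among annotators. No loss function achieves it from i.i.d. comparisons. With annotator identities and Zipf workloads, noisy binary feedback is nearly as good as full knowledge of each annotator. The choice of ball then sets the cost, which is polynomial for $\chi^2$ and exponential for KL. Open directions include gradient methods that attain these rates, and Wasserstein balls of populations.

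## Appendix A: Useful Technical Results

We use the following classical facts.

- **Bernstein's inequality.** With probability at least $1-2e^{-\Lambda}$, the mean of $N$ i.i.d. copies of $Z\in[0,w]$ is within $\sqrt{2\Lambda\,\mathbb EZ^2/N}+w\Lambda/N$ of $\mathbb EZ$.
- **Testing.** We have $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$. Both $\mathrm{TV}$ and $H^2$ are subadditive over products and contract under Markov kernels. A test between two laws with $\mathrm{TV}\le1/2$ has average error at least $1/4$.
- **Polynomials.** If $\deg q\le m$ and $|q|\le1$ on $[-1,1]$, then $|q'|\le m^2$ there (Markov). Also $|q(x)|\le\cosh(m\operatorname{arcosh}x)$ for $x\ge1$ (Chebyshev).
- **Hahn–Banach and Riesz.** For a compact interval $I$, a bounded functional on a subspace of $C(I)$ is integration against a signed measure of the same norm.

**Lemma 1 (Properties of $R$).** On bounded variables, $R$ is monotone and positively homogeneous, and $R(X+t)=R(X)+t$. Moreover:

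1. $R(P)$ is concave in $P$. Hence $g$ is concave. Also $g(0)=0$ and $g(p)>p$ on $(0,1)$.
2. If $X=b>0$ with probability $p<1$ and $X\le0$ otherwise, then $R(X)\ge b\,g(p)-\mathbb EX_-$.
3. (Kusuoka, 2001.) There is a set $\mathcal M$ of probability measures on $(0,1]$ with $R=\sup_{\mathfrak m\in\mathcal M}\int\mathsf C_\alpha\,d\mathfrak m$. Each $\mathfrak m\in\mathcal M$ satisfies $\mathfrak m((0,p])\le g(p)$.

*Proof.* The first sentence follows from the definition.

For 1, $f$-divergences are jointly convex, so a mixture of feasible shifts is feasible for the corresponding mixture of nominal laws. The inequality $g(p)>p$ holds because $f$ is continuous at $1$.

For 2, take $p\le q<g(p)$. Use the density $q/p$ on $\{X=b\}$ and $(1-q)/(1-p)\le1$ elsewhere, and let $q\uparrow g(p)$.

For 3, realize $X$ as a nonincreasing function on $(0,1)$. Rearranging a feasible density in nonincreasing order preserves feasibility and does not decrease the objective. Every nonincreasing density has the form $\int\alpha^{-1}\mathbf 1_{(0,\alpha]}\,d\mathfrak m(\alpha)$. Let $\mathcal M$ consist of the measures that give feasible densities. The last claim follows because $\mathsf C_\alpha(\mathrm{Bernoulli}(p))=1$ for $\alpha\le p$. ∎

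**Lemma 2 (Scoring one annotator).** Under either assumption, $|V_u(\pi)|\le K$. For each $k\ge1$ there is a statistic $\hat V^{(k)}(\pi)$ of $k$ comparisons such that, for all $t\ge1$,

$$\mathbb P\Big(|\hat V^{(k)}(\pi)-V_u(\pi)|>K\sqrt{t/(k+1)}\ \Big|\ u\Big)\le2e^{-t}.$$

*Proof.* The bound on $V_u$ is immediate. Under Assumption 1, the score $\frac{\pi(a^1|s)}{\pi_{\rm ref}(a^1|s)}(y-\frac12)$ has mean $V_u(\pi)$ and absolute value at most $K/2$. Average it and apply Hoeffding's inequality.

Under Assumption 2, the score $\xi=(y-\frac12)\bar\psi$ has norm at most $1$ and mean

$$\zeta(\omega)=\mathbb E\big[(\sigma(\omega^\top\bar\psi)-\tfrac12)\bar\psi\big].$$

On the ball of radius $B$, the Jacobian of $\zeta$ is at least $\lambda\sigma'(2B)I$. Let $\bar\xi$ be the average score, and let $\hat\omega$ minimize $\|\zeta(\cdot)-\bar\xi\|$ over the ball. Then

$$\|\hat\omega-\omega\|\le\frac{2\|\bar\xi-\zeta(\omega)\|}{\lambda\sigma'(2B)}.$$

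By the bounded differences inequality, $\|\bar\xi-\zeta(\omega)\|\le(1+\sqrt{2t})/\sqrt k$ with probability at least $1-e^{-t}$. Take $\hat V^{(k)}(\pi)=\hat\omega^\top v(\pi)$ and use $\|v(\pi)\|\le2$. ∎

## Appendix B: Proof of the Upper Bound

### B.1 A Variance Bound

**Lemma 3.** Let $Y$ be bounded, $F(t)=t+\mathbb E(Y-t)_+/\alpha$, and $e(t)=F(t)-\min F$. For all $t$ and all $w>0$,

$$\mathbb E\min\{w,(Y-t)_+\}^2\le2\alpha\,(w^2+w\,e(t)).$$

*Proof.* This is trivial if $2\alpha\ge1$. Otherwise choose $q$ with $\mathbb P(Y>q)\le2\alpha\le\mathbb P(Y\ge q)$. Pointwise,

$$\min\{w,(Y-t)_+\}^2\le w^2\mathbf 1\{Y>q\}+w\,(\min\{Y,q\}-t)_+ .$$

The last term vanishes if $t\ge q$. If $t<q$, then $\mathbb P(Y>x)\ge2\alpha$ on $[t,q)$, and therefore

$$e(t)\ge F(t)-F(q)=\int_t^q\Big(\frac{\mathbb P(Y>x)}\alpha-1\Big)dx\ge\frac{\mathbb E(\min\{Y,q\}-t)_+}{2\alpha}.\qquad∎$$

### B.2 Estimating Every CVaR

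**Lemma 4.** Let $r_\ell=\sqrt{\Lambda/(\alpha2^\ell)}$. With probability at least $1-1/n$, for all $\pi\in\Pi_0$ and all $\alpha\in(0,1]$,

$$|\hat{\mathsf C}_\alpha-\mathsf C_\alpha(-V_u(\pi))|\le14\sum_{\ell=0}^{T-1}w_{\ell+1}\min\{1,r_\ell\}+\frac{CK}n .$$

*Proof.* Fix $\pi$. Consider a generic annotator with an unlimited stream of comparisons. Put $X=-V_u(\pi)$, and define $Y^T,\dots,Y^0$ by step 1. We always have

$$0\le Y^\ell-Y^{\ell+1}\le2w_{\ell+1},\qquad|Y^\ell|\le2Tw_T.\tag{2}$$

*Bias.* By Lemma 2, outside an event of probability at most $2Te^{-4L}$, every point $-\hat V^{(k_{2^\ell})}-w_\ell$ lies in $[X-2w_\ell,X]$. In that case $Y^\ell\in[X-2w_\ell,X]$ for all $\ell$, by downward induction. The claim holds surely for $\ell=T$, since $|X|\le w_T$. If it holds for $\ell+1$, the projection interval contains $X$, so the projection moves the point toward $X$ without passing it.

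The exceptional event contributes at most $CK/n^2$ to $\mathbb E|Y^\ell-X|$. CVaR is monotone and subadditive, and $\mathsf C_\alpha(Z)\le\mathbb EZ/\alpha$ for $Z\ge0$. Also $\alpha\ge1/n$ whenever $\ell_\alpha<T$. So in all cases

$$|\mathsf C_\alpha(Y^{\ell_\alpha})-\mathsf C_\alpha(X)|\le2w_{\ell_\alpha}+CK/n.\tag{3}$$

*Fluctuation.* Let $Z_\ell(t)=(Y^\ell-t)_+-(Y^{\ell+1}-t)_+$. Level $\ell$ of the algorithm averages $2^\ell$ i.i.d. copies of $Z_\ell(t)$. Apply Bernstein's inequality with a union bound over $\pi\in\Pi_0$, $\ell<T$ and $t\in\mathcal T$. The resulting event has probability at least $1-1/n$ and does not depend on $\alpha$. We work on it.

Define $F$ and $e$ as in Lemma 3, with $Y=Y^{\ell_\alpha}$. Telescoping gives $\mathbb E\hat F_\alpha=F$. For $\ell\ge\ell_\alpha$, (2) gives

$$0\le Z_\ell(t)\le\min\{w,(Y-t)_+\},\qquad w=2w_{\ell+1}.$$

By Lemma 3 and $r_\ell\le1$, level $\ell$ contributes to $|\hat F_\alpha(t)-F(t)|$ at most

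$$2r_\ell\sqrt{w^2+w\,e(t)}+wr_\ell^2\le3wr_\ell+2r_\ell\sqrt{w\,e(t)}\le7wr_\ell+\tfrac14r_\ell\,e(t).$$

Since $\sum_{\ell\ge\ell_\alpha}r_\ell\le4$, we obtain for all $t\in\mathcal T$

$$|\hat F_\alpha(t)-F(t)|\le e(t)+\Sigma,\qquad\Sigma=14\sum_{\ell=\ell_\alpha}^{T-1}w_{\ell+1}r_\ell .$$

Hence $\hat{\mathsf C}_\alpha\ge\min F-\Sigma$. The slope of $F$ is at most $1$, so rounding a minimizer up to the grid gives a point with $e(t)\le K/n$. Hence $\hat{\mathsf C}_\alpha\le\min F+\Sigma+2K/n$.

Now use $\min F=\mathsf C_\alpha(Y^{\ell_\alpha})$ and (3). Because $\Lambda>1$, we have $\ell_\alpha\ge1$ and $r_{\ell_\alpha-1}>1$. So the term $\ell=\ell_\alpha-1$ of the stated bound covers $2w_{\ell_\alpha}$. ∎

### B.3 Proof of Theorem 1(a)

Let $0<x\le n$ and $\mathfrak m\in\mathcal M$. Split $(0,1]$ into $O(L)$ dyadic intervals $(p/2,p]$ and one last interval $(0,p]$ with $px\le1$. On each piece, $\min\{1,(\alpha x)^{-1/2}\}\le2/\sqrt{1+px}$. By Lemma 1, each piece has $\mathfrak m$-mass at most $g(p)$. Thus

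$$\int\min\{1,(\alpha x)^{-1/2}\}\,d\mathfrak m(\alpha)\le CL\,\mathcal E(x).$$

Take $x=2^\ell/\Lambda$ and $j=\min\{2^{\ell+1},n+1\}$. Then $w_{\ell+1}=2K\sqrt{L/(k_j+1)}$, and (1) gives $\mathcal E(x)\le C\sqrt L\,\mathcal E(j/d)$. So each of the $T\le CL$ terms in Lemma 4 integrates to at most $CKL^2\Gamma_j$.

The net adds at most $B/n$ to the error. The failure event adds at most $2K/n$ in expectation, because of the clipping. Since $\Gamma\ge(n+2)^{-1/2}$,

$$\mathbb E\sup_{\pi\in\Pi}|\hat R(\pi)-R(-V_u(\pi))|\le CKL^3\Gamma .$$

The regret is at most twice this supremum. ∎

## Appendix C: Proof of the Lower Bounds

### C.1 Annotators with Small Workloads

**Lemma 5.** Let $P,P'$ be laws on $[-z,z]$, where $z\le1$, whose first $m$ moments agree. Draw $Z$ from one of them, and then draw $k$ independent signs with mean $Z$. The two laws of the signs coincide if $k\le m$. They are within total variation $e^{-m}/4$ if $kz^2\le m/100$.

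*Proof.* The density of the signs $y\in\{\pm1\}^k$ with respect to the uniform law is $\sum_{S\subseteq[k]}\mathbb E[Z^{|S|}]\prod_{i\in S}y_i$. By Cauchy–Schwarz and Parseval,

$$\mathrm{TV}^2\le\sum_{r>m}\binom kr z^{2r}.$$

The sum is zero if $k\le m$. If $kz^2\le m/100$, it is at most $\sum_{r>m}(ekz^2/r)^r\le\sum_{r>m}32^{-r}=32^{-m}/31$. ∎

### C.2 From Populations to Regret

**Lemma 6.** Fix $j\le n+1$, $\eta\in(0,1)$, $0<\kappa\le\sqrt\eta/20$, and an integer $m\ge0$. Assume either that $m\ge k_j$, or that $m\ge L$ and $400k_j\kappa^2\le m$. Let $P_0,\dots,P_M$ be laws on $[-1,1]$ such that:

1. their first $m$ moments agree;
2. $H^2(P_i,P_{i+1})\le d/(16j)$ for all $i$;
3. $P_0$ is supported on $[-1,0]$;
4. $P_M$ has mass $p<1$ at a point $b>0$, has its remaining mass on $[-1,0]$, and satisfies $(1+\eta)\mathbb E_{P_M}X_-\le(1-\eta)\,b\,g(p)$.

Put $\epsilon=\kappa\eta b\,g(p)/(2M)$. On the win-rate instance below, $\mathfrak R(\mathbf k)\ge\epsilon/16$. If $d=1$, then on the reward instance below,

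$$\mathfrak R(\mathbf k)\ge\frac\epsilon{16}\min\Big\{\frac15,\frac\epsilon{16\beta}\Big\}.$$

Both bounds hold even if $u_1,\dots,u_{j-1}$ are revealed.

*Proof.* **The win-rate instance.** There are $2d$ prompts $(i,\iota)\in[d]\times\{0,1\}$ and two responses $\pm$, and $\pi_{\rm ref}$ is uniform. A user has one prompt and a number $X\in[-1,1]$. They prefer $+$ to $-$ with probability $(1-\kappa X)/2$.

For $\theta\in\{0,1\}^d$, the policy $\pi^\theta$ plays $+$ on the prompts $(i,\theta_i)$ and follows $\pi_{\rm ref}$ elsewhere. The advantage is $-\kappa X/4$ if the policy plays $+$ on the user's prompt, and $0$ otherwise. All these policies have the same KL penalty under the uniform prompt law.

The functional $\Phi(P)=R(\frac12\delta_0+\frac12P)$ is concave. By Lemma 1, $\Phi(P_0)\le0$ and $\Phi(P_M)\ge\frac12R(P_M)\ge\frac12\eta b\,g(p)$. So two consecutive laws $P',P''$ satisfy $\Phi(P'')-\Phi(P')\ge\epsilon/\kappa$.

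In population $\mu_\theta$, the prompt $(i,\iota)$ is uniform. The number $X$ has law $P'$ if $\iota=\theta_i$, and law $P''$ otherwise. Suppose $\theta'$ differs from $\theta$ in a fraction $\gamma$ of the coordinates. By concavity,

$$J_{\mu_\theta}(\pi^\theta)-J_{\mu_\theta}(\pi^{\theta'})=\frac\kappa4\big[\Phi((1-\gamma)P'+\gamma P'')-\Phi(P')\big]\ge\frac{\gamma\epsilon}4 .$$

Now let $\theta,\theta'$ differ in one coordinate. Then $H^2(\mu_\theta,\mu_{\theta'})=H^2(P',P'')/d\le1/(16j)$. So the first $j-1$ annotators contribute at most $1/4$ to the total variation, even if revealed.

Each later annotator's data can be simulated from their prompt and $k_j$ signs. The mean of these signs is affine in $X$ and bounded by $2\kappa$. By Lemma 5, the later annotators together contribute either $0$ or at most $ne^{-L}/4\le1/4$.

The two data laws are thus within total variation $1/2$. Under the uniform prior on $\theta$, each coordinate of the output is wrong with probability at least $1/4$. Hence $\mathbb E\gamma\ge1/4$, which proves the first bound.

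**The reward instance.** There is one prompt and two responses, with $\psi(\pm)=\pm\frac12$ and $\pi_{\rm ref}$ uniform. Then $\lambda=\frac12$ and $v(\pi)=\pi(+)-\frac12$. The KL term is at most $4v^2$, and $\Pi$ realizes every $v\in[0,\frac15]$.

Let $\varphi(x)=2\operatorname{artanh}(\kappa x)$. On $[-2,2]$ we have $|\varphi|\le1$ and $2\kappa\le\varphi'\le2\kappa(1+\eta)$. For $t\in[-1,1]$, consider the population $\omega=-\varphi(X-t)$ with $X\sim P$. Its worst-case mean of $\omega$ is $-G_P(t)$, where

$$G_P(t)=R(\varphi(X-t)).$$

The function $G_P$ decreases with slopes between $-4\kappa$ and $-2\kappa$, and it has a root $t(P)\in[-1,1]$. We have $t(P_0)\le0$. By Lemma 1 and condition 4, $G_{P_M}(0)\ge2\kappa\eta b\,g(p)$, so $t(P_M)\ge\eta b\,g(p)/2$.

Choose consecutive laws with $t(P'')-t(P')\ge\epsilon/\kappa$, and let $t$ be the midpoint of their roots. Then $G_{P'}(t)\le-\epsilon$ and $G_{P''}(t)\ge\epsilon$. Put $v_0=\min\{\frac15,\epsilon/(16\beta)\}$.

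- Under $P'$, write $r=-G_{P'}(t)\ge\epsilon$. The policy with $v=v_0$ has value at least $v_0r-v_0\epsilon/4$. Every $v\le v_0/2$ has value at most $v_0r/2$; for negative $v$, use $\mathbb E\omega\ge r>0$. So these choices have regret at least $v_0\epsilon/4$.
- Under $P''$, every $v>v_0/2$ has value at most $-v_0\epsilon/2$, while $\pi_{\rm ref}$ has value $0$.

A comparison can be simulated from a sign with mean $\tanh(\omega/2)=-\kappa(X-t)$. This is affine in $X$ and bounded by $2\kappa$. As before, the two data laws are within total variation $1/2$. So the output lies on the wrong side of $v_0/2$ with average probability at least $1/4$. ∎

### C.3 One Construction for Every Divergence

**Lemma 7.** Let $m\ge1$, $\eta\in(0,1)$, $0<p\le1/8$ and $b=\eta/(16m^2)$. There are laws $P^\circ,P^\bullet$ on $[-1,1]$ whose first $m$ moments agree, each with mass at most $3p$ away from $0$, such that:

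- $P^\circ$ is supported on $[-1,0]$;
- $P^\bullet$ has mass $p$ at $b$ and the rest on $[-1,0]$, and $\mathbb E_{P^\bullet}X_-\le(1+\eta)bp$.

*Proof.* Let $b_0=1/(16m^2)$ and $I=[-1,-b_0]$. Let $r$ be a polynomial of degree at most $m$ with $|r|\le1$ on $I$. Chebyshev's bound and $\operatorname{arcosh}(1+x)\le\sqrt{2x}$ give

$$|r|\le\cosh\Big(m\sqrt{8b_0/(1-b_0)}\Big)\le2\quad\text{on }[-1,b_0].$$

Markov's inequality gives $|r'|\le4m^2$ on that interval. Hence $|r(b)-r(-b)|\le8bm^2=\eta/2$. So there is a signed measure $\mathsf S'$ on $I$, with $\|\mathsf S'\|\le\eta/2$, such that $r(b)-r(-b)=\int r\,d\mathsf S'$ whenever $\deg r\le m$.

Put $d\mathsf S=(b/x)\,d\mathsf S'$. Then $\|\mathsf S\|\le1/2$ and $\int|x|\,d|\mathsf S|\le b\eta/2$. Taking $r(x)=x^{i-1}$ gives

$$b^i+(-b)^i=\int x^i\,d\mathsf S,\qquad1\le i\le m.$$

Complete $p\,\mathsf S_+$ and $p(\delta_b+\delta_{-b}+\mathsf S_-)$ to probability measures by adding mass at $0$. These are $P^\circ$ and $P^\bullet$. ∎

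### C.4 Proof of Theorem 1(b) and (c)

Since $g(1/8)>1/8$, we can fix $\eta\in(0,1)$ such that

$$(1+\eta)^2p\le(1-\eta)g(p)\tag{4}$$

at $p=1/8$. By concavity, (4) holds for all $p\le1/8$. The number $\eta$ depends only on $(f,\rho)$.

Fix $j\le n+1$ and $0<p\le1/8$. Set

$$m=\min\{k_j+1,\lceil L\rceil\},\qquad\kappa=\frac1{20}\sqrt{\frac{\eta m}{k_j+1}},\qquad M=\big\lceil12\sqrt{pj/d}\,\big\rceil .$$

With the laws of Lemma 7, define

$$P_i=\cos^2\Big(\frac{\pi i}{2M}\Big)P^\circ+\sin^2\Big(\frac{\pi i}{2M}\Big)P^\bullet,\qquad0\le i\le M.$$

Each $P_i$ is the image, under one fixed kernel, of the three-point law with weights $1-3p$, $3p\cos^2(\pi i/2M)$ and $3p\sin^2(\pi i/2M)$. Therefore

$$H^2(P_i,P_{i+1})\le3p\Big(\frac\pi{2M}\Big)^2\le\frac d{16j}.$$

The other hypotheses of Lemma 6 follow from Lemma 7, from (4), and from the choice of $m$ and $\kappa$. Since $M\le13\sqrt{1+pj/d}$, the lemma applies with

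$$\epsilon\ge\frac{c}{m^{3/2}\sqrt{k_j+1}}\cdot\frac{g(p)}{\sqrt{1+pj/d}} .$$

Because $g(p/8)\ge g(p)/8$, the supremum of the last factor over $p\le1/8$ is at least $\mathcal E(j/d)/8$. Maximizing over $j$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

### D.1 Lower Bound

For $q\ge p$, the KL divergence from $\mathrm{Bernoulli}(q)$ to $\mathrm{Bernoulli}(p)$ is at most $q\log(1/p)$. Hence $g(p)\ge\min\{1,\rho/\log(1/p)\}$.

Let $j$ attain $h$, and put $m=k_j$. Then $h\ge1$, $m\le h$ and $j/d\le e^h$. Chebyshev's bound gives $|q(1)|\le6^m\max_{[-1,0]}|q|$ for polynomials of degree at most $m$. So evaluation at $1$ is represented on these polynomials by a signed measure $\mathsf S$ on $[-1,0]$ with $\|\mathsf S\|\le e^{2h}$.

Let $p=e^{-Ah}$, where $A\ge7$. The measures $p\,\mathsf S_+$ and $p(\delta_1+\mathsf S_-)$ have equal mass, at most $e^{-(A-2)h}$. Complete them at $0$ to laws $P_0$ and $P_1$. Their first $m$ moments agree, and

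$$H^2(P_0,P_1)\le2e^{-(A-2)h}\le\frac d{16j}.$$

Choose $A=A(\rho_0)$ so that $3e^{-(A-2)h}\le\min\{1,\rho_0/(Ah)\}$ for all $h\ge1$. Then $3\,\mathbb E_{P_1}X_-\le g(p)$. Lemma 6 applies with $M=b=1$, $\eta=1/2$ and $\kappa=1/30$. It gives the claim, since $\epsilon=g(p)/120\ge\Gamma_{\rm KL}/(120A)$. ∎

### D.2 From Moments to Analytic Functions

**Lemma 8.** Let $\mathcal K\subseteq[-1,1]^{d'}$ be compact and convex, with $0\in\mathcal K$. Let $U\subset\mathbb C^{d'}$ be its open $r$-neighborhood in the sup norm, where $0<r\le1$. There is $c_1=c_1(r,d')>0$ with the following property. Suppose two laws $P,\hat P$ on $\mathcal K$ have all mixed moments of order at most $t$ within $2^{-t}$ of each other. Then every bounded holomorphic $G$ on $U$ satisfies

$$\Big|\int G\,d(P-\hat P)\Big|\le4e^{-c_1t}\sup_U|G|.$$

*Proof.* Normalize $\sup_U|G|=1$. The function $\Psi(w)=\int G(wz)\,d(P-\hat P)(z)$ is holomorphic and bounded by $2$ on the complex $r$-neighborhood $\Omega$ of $[0,1]$.

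There are at most $(d')^i$ Taylor coefficients of $G$ of order $i$ at $0$. By Cauchy's estimate, each is at most $r^{-i}$ in absolute value. So on the disc $|w|\le r/(2d')$,

$$|\Psi(w)|\le\sum_{i\le t}2^{-i}2^{-t}+2\sum_{i>t}2^{-i}\le4\cdot2^{-t}.$$

Apply the maximum principle to $\log|\Psi|$ on $\Omega$ with this disc removed. It gives $|\Psi(1)|\le(4\cdot2^{-t})^\vartheta2^{1-\vartheta}$, where $\vartheta>0$ is the harmonic measure of the disc's boundary at the point $1$. Take $c_1=\vartheta\log2$. ∎

### D.3 Upper Bound

As in Algorithm 1, we estimate $R(-V_u(\pi))$ uniformly in $\pi$, clip to $[-K,K]$, and optimize. The regret is then always at most $4K$. So we may assume that $h$ exceeds a large constant, and it suffices to prove the bound $C'\rho/h$.

*An analytic representation.* We write $-V_u(\pi)=\chi_\pi(z_u)$. Here $z_u\in\mathcal K$ is the conditional mean of a one-comparison score with coordinates in $[-1,1]$. The function $\chi_\pi$ is real on $\mathcal K$, and it is holomorphic and bounded by a constant $M_0$ on a set $U$ as in Lemma 8.

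Under Assumption 1, take $z_u=2V_u(\pi)/K$, $\mathcal K=[-1,1]$ and $\chi_\pi(z)=-Kz/2$.

Under Assumption 2, take $z_u=\zeta(\omega)$ from Lemma 2, and $\chi_\pi(z)=-v(\pi)^\top\zeta^{-1}(z)$. The map $\zeta$ is the gradient of $\omega\mapsto\mathbb E\log\cosh(\omega^\top\bar\psi/2)$. This function is real-analytic on $\mathbb R^d$ with positive definite Hessian. The gradient of a finite, differentiable, strictly convex function on $\mathbb R^d$ is a bijection onto an open convex set (Rockafellar, 1970, Theorem 26.5). So $\zeta^{-1}$ is real-analytic on an open set containing $\mathcal K=\operatorname{conv}\zeta(\{\|\omega\|\le B\})$, and $0=\zeta(0)\in\mathcal K$. By compactness, $\zeta^{-1}$ extends holomorphically and boundedly to some $U$. The bound $M_0$ is uniform in $\pi$ because $\|v(\pi)\|\le2$.

*Estimating moments.* Let $j=\lceil de^{h/3}\rceil$ and $t=\lfloor h/20\rfloor$. For large $h$ we have $\log(e+j/d)\le h/2$. The definition of $h$ then forces $j\le n$ and $k_j\ge h/2$.

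For each of the first $j$ annotators, a product of score coordinates from distinct comparisons is an unbiased estimate of the corresponding moment of $z_u$, and lies in $[-1,1]$. Average these products over the $j$ annotators. Counting all policies, there are at most $(2t+2)^d$ moments of order at most $t$ to estimate. By Hoeffding's inequality, all estimates are within $2^{-t-1}$ of the truth, except with probability at most

$$2(2t+2)^d\exp(-j4^{-t}/8)\le2(2t+2)^d\exp(-de^{h/4}/8)\le e^{-h}.$$

Choose a law $\hat P$ on $\mathcal K$ whose moments are within $2^{-t-1}$ of the estimates, or any law on $\mathcal K$ if none exists. Under Assumption 1, do this separately for each policy. Estimate $R(-V_u(\pi))$ by $R(\chi_\pi)$ computed under $\hat P$. On the good event, Lemma 8 applies to $\hat P$ and the true law $P$ of $z_u$.

*Duality.* For bounded $X$, the KL dual formula (Hu and Hong, 2013) is

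$$R(X)=\inf_{\tau>0}\{\rho\tau+\tau\log\mathbb Ee^{X/\tau}\}.$$

The second term is nonincreasing in $\tau$. So restricting to $\tau\ge\tau_0:=4M_0/(c_1t)$ raises the infimum by at most $\rho\tau_0$.

Apply Lemma 8 to $G=\tau(e^{\chi_\pi/\tau}-1)$, which is bounded by $M_0e^{M_0/\tau}$ on $U$. Both exponential moments are at least $e^{-M_0/\tau}$. Therefore, for $\tau\ge\tau_0$,

$$\big|\tau\log\mathbb E_Pe^{\chi_\pi/\tau}-\tau\log\mathbb E_{\hat P}e^{\chi_\pi/\tau}\big|\le4M_0e^{2M_0/\tau-c_1t}\le4M_0e^{-c_1t/2}.$$

The expected regret is thus at most $2\rho\tau_0+8M_0e^{-c_1t/2}+4Ke^{-h}$. Since $\rho\ge\rho_0$, this is at most $C'\rho/h$. ∎

## Appendix E: Limitations

The bounds in Theorem 1 differ by a factor of order $L^{9/2}$. The lower bound that is tight in $d$ uses a finite class and learners that output a member of it. For log-linear classes, Theorem 1(c) matches the upper bound when $\beta\lesssim\underline\Gamma$. For larger $\beta$ it still gives Corollary 1, but does not determine the rate.

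Algorithm 1 optimizes an objective that need not be concave, and we make no claim about its running time. We also assume that workloads are unrelated to preferences, and that each annotator's comparisons are conditionally i.i.d.
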